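# The price of directivity: Tight bounds for S-ADDOPT over all step-size schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** S-ADDOPT combines push-sum with stochastic gradient tracking and asymptotically matches centralized SGD on directed graphs. Its known guarantees depend polynomially on a directivity constant that can be exponential in the number of nodes. We determine how much of this dependence can be removed by the choice of step-sizes. Consider the networks with contraction factor at most $\lambda$ and push-sum weights at least $1/Y$. For $\log^2Y\ll K\ll Y^2$ and condition number at least 18, the worst-case error of the best schedule after $K$ iterations exceeds the centralized error by the factor
$$(1+o(1))\,\frac{\log (Y^2/K)}{\log(1/\lambda^2)}.$$
A schedule of isolated pulses attains this factor, and the lower bound covers every deterministic non-negative schedule. The loss in accuracy can thus be made logarithmic, but network independence still takes $\Theta(Y^2)$ iterations. We also give an $n$-node digraph with out-degree weights and a constant spectral gap on which optimally tuned S-ADDOPT is worse than *single-sample* SGD by a factor $\Theta(\log n)$, up to horizons $n^{\Theta(n)}$.

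## I. Introduction

Suppose that $n$ nodes on a directed graph minimize the average of their $\mu$-strongly convex costs, using gradients with noise variance $\sigma^2$. A server that sees all the gradients reaches the mean-square error $(1+o(1))\sigma^2/(n\mu^2K)$ in $K$ iterations. Qureshi, Xin, Kar, and Khan [1] showed that their decentralized method S-ADDOPT eventually matches this rate up to a network-independent constant. Their step-size conditions and higher-order terms are polynomial in a directivity constant $\tau$. Its main ingredient is $y_-$, the inverse of the smallest push-sum weight. We ask whether a better analysis, or better step-sizes, could remove this dependence.

The closest work on directivity is by Liang, Huang, Xin, and Yuan [2], who treat non-convex costs. Let $h$ be the ratio of the extreme entries of the Perron vector. They bound the transient time of Push-DIGing, a close relative of S-ADDOPT, by a multiple of $h^{14}$. They also prove a lower bound for a general class of algorithms that is logarithmic in $h$, and nearly attain it with a modified, multi-round method. This leaves an exponential gap for the unmodified method. Sharp bounds for specific methods are known for prescribed forms of step-size. Pu, Olshevsky, and Paschalidis [3] treat DSGD with $\mathcal O(1/k)$ steps on undirected graphs. Alghunaim, Cai, and Sayed [4] treat gradient tracking with constant steps and doubly stochastic weights, refining [5]. Wang, He, Alghunaim, and Yuan [6] show that Push-Pull with constant steps can lose its linear speedup on time-varying digraphs.

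Here the graph is static and the schedule is arbitrary. It may be non-monotone, depend on the horizon, and pass through unstable values. To our knowledge, no tight bound of this kind was known for a push-sum method. We borrow three ideas. Mixing for several rounds between descent steps is standard; see [2]. Negative eigenvalues give the hard instances in [4], [6], and [6] alternates signs to obtain a non-negative recursion. Piecewise quadratic costs that turn variance into bias appear in lower bounds for local SGD [7].

Our contributions are the following: (i) we find the minimax error of S-ADDOPT over all schedules, including its leading constant; (ii) we attain it with an explicit pulsed schedule, and show that non-increasing schedules lose a polynomial factor; (iii) we show that the optimal transient time is $\Theta(y_-^2)$; (iv) we give a quadratic instance on which no schedule achieves any speedup, even if it is tuned to that instance. Section II sets up the problem, Section III states the results, and Section IV proves the general bounds. Section V contains the quadratic instance and Section VI concludes.

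**Basic Notation:** A network vector $v$ has blocks $v^1,\dots,v^n$ and mean $\bar v$. Matrices act blockwise, and $v/y$ has blocks $v^i/y^i$. For a primitive column stochastic $B$, let $B\pi=\pi$ with $\mathbf 1^\top\pi=1$. Set $\|v\|_\pi^2:=\sum_i\|v^i\|_2^2/\pi_i$, and let $\sigma_B$ be the induced norm of $B-\pi\mathbf 1^\top$. Thus $\|Bv\|_\pi\le\sigma_B\|v\|_\pi$ when $\bar v=0$. We write $t_+:=\max\{t,0\}$. Logarithms are natural.

## II. Problem Formulation

The nodes seek the minimizer $z^*$ of $F:=\frac1n\sum_if_i$ on $\mathbb R^p$. Node $i$ queries its oracle at $z_k^i$ and receives $g_k^i=\nabla f_i(z_k^i)+\xi_k^i$. Fix $n\ge3$, $\lambda\in(0,1)$, $\ell\ge\mu>0$, and $\sigma,\Delta>0$, and let $\kappa:=\ell/\mu$.

**Assumption 1.** The weight matrix $B$ is column stochastic and irreducible, with a positive diagonal. It satisfies $\sigma_B\le\lambda$ and $y_-:=\sup_{k,i}1/(B^k\mathbf 1)_i\le Y$.

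**Assumption 2.** Every $f_i$ is $\mu$-strongly convex and $\ell$-smooth.

**Assumption 3.** Given the past, $\xi_k^1,\dots,\xi_k^n$ are independent, with mean zero and second moments at most $\sigma^2$.

**Assumption 4.** All nodes start at a common point within distance $\Delta$ of $z^*$, and $\|\nabla f_i(z^*)\|_2\le\ell\Delta$ for all $i$.

Let $\mathcal C(Y)$ be the class of such instances, in any dimension $p$. This is the setting of [1], with the independence across nodes and the initial data made explicit.

The directivity constant of [1] is $\tau=y_-^6y^2h(1+\sqrt h\|\mathbf 1-n\pi\|_2)$, where $y\in[1,n]$ is the supremum of the push-sum weights. Since $y_-\le h\le ny_-$, we have $\tau=\Theta(y_-^{15/2})$ for fixed $n$. We therefore work with $y_-$.

### A. S-ADDOPT with an arbitrary schedule

A *schedule* is a deterministic sequence $\alpha_k\ge0$. Starting from $y_0=\mathbf 1$ and $w_0=g_0$, the algorithm runs
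$$x_{k+1}=Bx_k-\alpha_kw_k,\qquad y_{k+1}=By_k,\qquad z_k=x_k/y_k,\qquad w_{k+1}=Bw_k+g_{k+1}-g_k.\tag{1}$$
As in [1], the error is $\mathbf e_K:=\frac1n\sum_i\mathbb E\|z_K^i-z^*\|_2^2$. We study its best worst-case ratio to the centralized rate,
$$R^*(K,Y):=\inf_{\alpha_0,\dots,\alpha_{K-1}\ge0}\ \sup_{\mathcal C(Y)}\ \frac{\mathbf e_K}{\sigma^2/(n\mu^2K)}.$$
The schedule may depend on $K$, $Y$, and all the fixed parameters. We write $a_k:=\mu\alpha_k$, and every sequence is zero at index $-1$.

## III. Main Results

We begin with two lemmas. Both hold for an arbitrary sequence $g_k$ in (1).

**Lemma 1.** *The vectors $d_k:=x_k-y_k\bar x_k$ and $\omega_k:=w_k-y_{k+1}\bar g_k$ have mean zero. They satisfy $z_k=\mathbf 1\bar x_k+d_k/y_k$ and*
$$\bar x_{k+1}=\bar x_k-\alpha_k\bar g_k,\qquad d_{k+1}=Bd_k-\alpha_k\omega_k,\qquad \omega_k=B\omega_{k-1}+\big(I_n-\tfrac1ny_{k+1}\mathbf 1^\top\big)(g_k-g_{k-1}).$$
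*Moreover, $\mathbb E\|\bar x_K-z^*\|_2^2\le n\mathbf e_K$.*

*Proof.* Column stochasticity gives $\bar y_k=1$ and $\bar w_k=\bar g_k$. The identities follow by substitution into (1). Finally, $\bar x_K=\sum_i(y_K^i/n)z_K^i$ is a convex combination of the $z_K^i$. ∎

For a scalar sequence $G$, define
$$(\mathcal KG)_k:=\sum_{s<k}\lambda^{k-1-s}\alpha_sV_s,\qquad V_s:=\lambda V_{s-1}+G_s+G_{s-1}.\tag{2}$$
Thus $(\mathcal KG)_k$ is a combination of $G_0,\dots,G_{k-1}$ with non-negative coefficients. The coefficient of $G_s$ is at least $\lambda^{k-1-s}\alpha_s$.

For $U\in[1,Y]$, let $\pi_1=\pi_2=1/(nU)$, and let the other entries of $\pi$ be equal. Let $Q$ be the permutation matrix that swaps nodes 1 and 2. Define
$$B_U:=\lambda Q+(1-\lambda)\pi\mathbf 1^\top,\qquad k_*:=\lceil\log Y/\log(1/\lambda)\rceil.$$

**Lemma 2.** *The matrix $B_U$ satisfies Assumption 1. We have $y_k^1=y_k^2=\min_iy_k^i\ge1/U$ for all $k$, and $y_k^1\le2/U$ for $k\ge k_*$. For the scalar recursion (1) with $B=B_U$ and $x_0=0$, the following hold.*

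*(a) If $G_s=(-1)^s(g_s^1-g_s^2)$, then $(-1)^k(z_k^1-z_k^2)=(\mathcal KG)_k/y_k^1$.*

*(b) If $\|g_s-g_{s-1}\|_1\le G_s+G_{s-1}$ for all $s<k$, then $\|z_k-\mathbf 1\bar x_k\|_1\le2(\mathcal KG)_k/y_k^1$.*

*Proof.* On vectors of mean zero, $B_U$ acts as $\lambda Q$, and $Q$ preserves both $\|\cdot\|_\pi$ and $\|\cdot\|_1$. Hence $\sigma_B=\lambda$. The bounds on $y_k$ follow from $y_k=\lambda^k\mathbf 1+(1-\lambda^k)n\pi$.

The vector $(1,-1,0,\dots,0)$ is a left eigenvector of $B_U$ with eigenvalue $-\lambda$. Applying it to (1) shows that $(-1)^k(w_k^1-w_k^2)=V_k$ and $(-1)^k(x_k^1-x_k^2)=(\mathcal KG)_k$. This proves (a).

For (b), Lemma 1 gives $\|\omega_s\|_1\le\lambda\|\omega_{s-1}\|_1+2\|g_s-g_{s-1}\|_1$ and $\|d_{s+1}\|_1\le\lambda\|d_s\|_1+\alpha_s\|\omega_s\|_1$. Comparing with (2) yields $\|d_k\|_1\le2(\mathcal KG)_k$. ∎

We now state the main result.

**Theorem 1.** *Let $\kappa\ge18$. If $Y\to\infty$, $K/\log^2Y\to\infty$, and $K/Y^2\to0$, then*
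$$R^*(K,Y)=(1+o(1))\,\frac{\log(Y^2/K)}{\log(1/\lambda^2)}.$$

**Corollary 1.** *Let $\kappa\ge18$ and $C>1$. As $Y\to\infty$, the largest $K$ with $R^*(K,Y)>C$ is $\Theta(Y^2)$.*

In the notation of [1], the optimal worst-case transient time is therefore $\Theta(\tau^{4/15})$ when the other parameters are fixed.

The formula has a simple interpretation. A useful step has size about $1/K$, and its noise displaces a node of weight $1/Y$ by about $Y/K$. The gradient at that node is unreliable until the displacement has decayed to the target accuracy $1/\sqrt K$. This takes $\log(Y/\sqrt K)/\log(1/\lambda)$ rounds, and the samples drawn meanwhile are lost. Theorem 1 follows from the next two non-asymptotic bounds.

**Theorem 2.** *Let $\kappa\ge1$ and $\varepsilon\in(0,1]$, and set*
$$S:=\ell\Delta+3\kappa\sigma,\qquad \overline W:=\frac{8n^{3/2}S}{1-\lambda},\qquad\theta:=\frac{\varepsilon\sigma}{2\kappa\overline W}.$$
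*Let $T_j$ be the least positive integer $T$ with $4T^2\lambda^{T-2}Y\le\theta(1-\lambda)^3\sqrt j$. Let $t_1:=0$ and $t_{j+1}:=t_j+T_j$. Take $\alpha_{t_j}=1/(\mu(j+\kappa))$ for $j=1,\dots,N$, and $\alpha_k=0$ otherwise. Then, on all of $\mathcal C(Y)$ and for every $K\ge T_1+\dots+T_N$,*
$$\sqrt{\mathbf e_K}\le\frac{(1+2\varepsilon)\sigma}{\mu\sqrt{nN}}+\frac{\kappa\Delta}{N}.$$

The pulse times do not depend on the horizon. The schedule can thus run indefinitely, with the iterates read just before each pulse.

**Theorem 3.** *Let $\kappa\ge18$, $\varepsilon\in(0,\frac1{10}]$, $R\ge1$, and*
$$K\ge\frac{100R}{\varepsilon^2}\Big(1+k_*+\frac{\sigma^2}{n\mu^2\Delta^2}\Big).\tag{3}$$
*If a schedule achieves $\mathbf e_K\le R\sigma^2/(n\mu^2K)$ on every instance in $\mathcal C(Y)$ with $p\le2$, then*
$$R\ge(1-8\varepsilon)T,\qquad\text{where}\quad T:=\frac{1}{\log(1/\lambda)}\log\frac{\varepsilon^5Y}{6\cdot10^4\,n^3R\sqrt K}.\tag{4}$$
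*If the schedule is also non-increasing, then $T<1$.*

A non-increasing schedule, such as those in [1], must therefore have $R=\Omega(\min\{Y/\sqrt K,\,K/\log Y\})$. The logarithmic dependence requires non-monotone steps. The Appendix extends Theorem 3 to Push-DIGing.

Theorem 3 is a worst-case statement, and its proof uses time-dependent noise. The last result concerns a single instance with stationary noise, which the schedule may know completely.

**Theorem 4.** *For every sufficiently large $m$, there is a digraph on $n=4m$ nodes whose out-degree weights satisfy $\sigma_B\le\sqrt3/2$, and there are scalar quadratic costs of curvature $\mu$, with the following property. With i.i.d. $N(0,\sigma^2)$ noise and $x_0=0$, every schedule satisfies*
$$\mathbf e_K\ge\frac{\log m}{800}\cdot\frac{\sigma^2}{\mu^2K}\qquad\text{for all } n^4\le K\le m^{m/2}.$$
*For each such $K$, some schedule attains this bound up to an absolute constant.*

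For comparison, SGD on the same $F$ with one noisy gradient per iteration attains the error $\sigma^2/(\mu^2K)$.

## IV. Convergence Analysis

### A. Proof of Theorem 2

Define
$$D_k:=(Y\,\mathbb E\|d_k\|_\pi^2)^{1/2},\qquad W_k:=(Y^{-1}\mathbb E\|\omega_k\|_\pi^2)^{1/2},\qquad\rho_k:=(\mathbb E\|\bar x_k-z^*\|_2^2)^{1/2}.$$
Since $\mathbf 1\ge\pi$ entrywise, we have $y_k\ge\pi$. Together with $y_k^i\ge1/Y$, this gives $\mathbb E\|d_k/y_k\|_2^2\le D_k^2$. Since $y_k\to n\pi$, we have $n\pi_i\ge1/Y$, and so $\|v\|_\pi\le\sqrt{nY}\|v\|_2$. Also, $\|I_n-\frac1ny_k\mathbf 1^\top\|_2\le2\sqrt n$.

Let $g^*$ stack the gradients $\nabla f_i(z^*)$. As long as $\rho_k\le\Delta+2\sigma/\mu$, we have $(\mathbb E\|g_k-g^*\|_2^2)^{1/2}\le\sqrt nS+\ell D_k$. By Assumption 4, this also holds for $k=-1$. Lemma 1 then gives $D_0=0$ and
$$D_{k+1}\le\lambda D_k+\alpha_kYW_k,\qquad W_k\le\lambda W_{k-1}+4n^{3/2}S+2n\ell(D_k+D_{k-1}).$$
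If, in addition, $W_s\le\overline W$ at all pulse times $s<k$, unrolling these recursions yields
$$D_k\le A_k\overline W,\qquad W_k\le\tfrac12\overline W+2n\ell A_k\overline W,\qquad A_k:=2Y\sum_{s<k}\alpha_s(k-s)\lambda^{k-s-2}.\tag{5}$$

Let $k=t_{j+1}$ if $j<N$, and $k=K$ if $j=N$. The lags $t=k-t_i$, for $i\le j$, are distinct integers with $t\ge T_j$. They satisfy $\alpha_{t_i}/\alpha_{t_j}\le1+j-i\le t$. Hence
$$A_k\le2Y\alpha_{t_j}\sum_{t\ge T_j}t^2\lambda^{t-2}\le\frac{4Y\alpha_{t_j}T_j^2\lambda^{T_j-2}}{(1-\lambda)^3}\le\frac{\theta}{\mu\sqrt j}.$$
At such a time, (5) becomes
$$D_k\le\frac{\varepsilon\sigma}{2\kappa\mu\sqrt j},\qquad W_k\le\tfrac12\overline W+n\varepsilon\sigma\le\overline W.\tag{6}$$

The mean $\bar x_k$ moves only at pulses. Let $b_j:=(j+\kappa)\rho_{t_j+1}$ and $b_0:=\kappa\rho_0$. An exact gradient step on $F$ of size $\alpha\le1/\ell$ contracts the distance to $z^*$ by $1-\alpha\mu$. The conditional mean of $\bar g_k$ is within $\ell\|d_k/y_k\|_2/\sqrt n$ of $\nabla F(\bar x_k)$, and its conditional variance is at most $\sigma^2/n$. Therefore
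$$b_j^2\le\Big(b_{j-1}+\frac{\kappa D_{t_j}}{\sqrt n}\Big)^2+\frac{\sigma^2}{n\mu^2}.$$
If (6) holds at $t_2,\dots,t_j$, it follows that
$$b_j\le\kappa\Delta+\frac{\kappa}{\sqrt n}\sum_{i\le j}D_{t_i}+\frac{\sigma\sqrt j}{\mu\sqrt n}\le\kappa\Delta+\frac{(1+\varepsilon)\sigma\sqrt j}{\mu\sqrt n}.\tag{7}$$
In particular, $\rho_k\le\Delta+2\sigma/\mu$ up to and including the next pulse time, so (6) holds there too. Starting from $D_0=0$ and $W_0\le\overline W$, induction gives (6) and (7) for all $j\le N$. The theorem follows from $\sqrt{\mathbf e_K}\le b_N/N+D_K/\sqrt n$. ∎

### B. Proof of Theorem 3

We may assume $T>0$. We run the same schedule on three instances, each with $z^*=0$ and $\nabla f_i(0)=0$ for all $i$. The first forces the schedule to spread its weight over many steps. The second bounds the feedback that those steps create at nodes 1 and 2, with no stability assumption. The third uses this bound to show that the useful steps must be far apart.

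**Step 1. The weights of the schedule.** Take $B=\frac1n\mathbf 1\mathbf 1^\top$ and $f_i(z)=\mu z^2/2$, with initial point $\Delta$ and i.i.d. $N(0,\sigma^2)$ noise. Define
$$P_k:=\prod_{j=k}^{K-1}(1-a_j),\qquad c_k:=a_kP_{k+1}=P_{k+1}-P_k.$$
Then $\bar x_K=P_0\Delta-\sum_kc_k\bar\xi_k/\mu$. Here $z_K=x_K$, so $\mathbf e_K\ge\mathbb E\bar x_K^2$. Using (3), we obtain
$$\sum_{k<K}c_k^2\le R/K\le\varepsilon^2/100,\qquad|P_0|\le\varepsilon/10.\tag{8}$$

Let $k_0\ge1$ be the least index such that $P_k\ge\varepsilon$ for all $k_0\le k\le K$. Then $P_{k_0}=P_{k_0-1}+c_{k_0-1}\le1.1\varepsilon$. Let $k_1:=\max\{k_0,k_*\}$. By Cauchy–Schwarz and (3),
$$P_{k_1}\le1.1\varepsilon+\sqrt{k_*R/K}\le2\varepsilon.$$
On the window $\mathcal I:=\{k_1,\dots,K-1\}$, we therefore have
$$\sum_{k\in\mathcal I}c_k\ge1-2\varepsilon,\qquad P_k\ge\varepsilon,\qquad0\le c_k\le a_k\le c_k/\varepsilon\le\tfrac1{10}.\tag{9}$$
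Let $\chi$ be the indicator sequence of $\mathcal I$. The other two instances start at $0$ and have no noise before $k_1$, so their iterates vanish for $k\le k_1$.

**Step 2. A bound on the feedback.** Let $A:=3\sqrt R/\varepsilon^2$. We show that there is a non-negative sequence $q$ with
$$q_k\ge\frac{\mu Y}{2}\big(\mathcal K(\chi+16q)\big)_k\quad(k\le K),\qquad\sum_{k\in\mathcal I}a_kq_k\le nA.\tag{10}$$

Use the matrix $B_Y$ and two variables $(u,r)$. Let $f_i=\frac\mu2(u^2+r^2)$ for $i\ge3$, and
$$f_1=f_2=\tfrac\mu2\big(u^2+16r^2+(u+r)_+^2+(u-r)_+^2\big).$$
These costs are $\mu$-strongly convex and $18\mu$-smooth. We have $\partial_rf_1=Hr$ for some $H=H(u,r)\in[16\mu,18\mu]$. We also have $\partial_uf_1=\mu(u+\psi)$, where $\psi:=(u+r)_++(u-r)_+$. The function $\psi$ is even in $r$, 2-Lipschitz in $u$, 1-Lipschitz in $r$, and at least $u+|r|$.

Let $\nu:=\sigma/\sqrt K$. For a real parameter $t\in[k_1,K]$, put $\nu_k:=\nu\min\{1,(k+1-t)_+\}$. The only noise is
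$$\xi_k^i=\big(0,\ (-1)^{k+i-1}\nu_k\zeta_k^i\big),\qquad i=1,2.$$
Here the $\zeta_k^i$ are i.i.d., equal to $1$ with probability $K/(K+1)$ and to $-K$ otherwise. They have mean zero and variance $K$, so Assumption 3 holds.

With probability $(1+1/K)^{-2K}>1/9$, all the $\zeta_k^i$ with $k<K$ equal $1$. For the rest of this step we consider the deterministic run on that event. It is invariant under swapping nodes 1 and 2 while negating the second coordinate. Hence these two nodes have the same first coordinate, and their second coordinates are $(-1)^kr_k$ and $-(-1)^kr_k$ for some $r_k$. By Lemma 2(a),
$$r_k=(\mathcal KG)_k/y_k^1,\qquad G_k:=\nu_k+H_kr_k,\qquad H_k\in[16\mu,18\mu].\tag{11}$$
In particular, $r_k\ge0$ by induction.

Let $u_k\in\mathbb R^n$ and $v_k\in\mathbb R$ be the first coordinates of $z_k$ and $\bar x_k$. Put $E_k:=\|u_k-\mathbf 1v_k\|_1$. Lemma 1 and the assumed error bound give
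$$\mu|v_K|<3\sqrt R\,\nu=\varepsilon^2A\nu.\tag{12}$$

Suppose for the moment that
$$\max_{k\le K}\mu|v_k|\le A\nu.\tag{13}$$
Then $\mu|v_k|\le A\nu_k$ for all $k\le K$, because $\nu_k<\nu$ implies that no noise has entered before time $k$.

We claim that $E_k\le r_k/2$ for all $k\le K$. Assume this at all times before $k$, and let $g_s$ denote the first coordinates of the gradients. For $k_1<s<k$,
$$\begin{aligned}n|v_s-v_{s-1}|&\le\alpha_{s-1}\mu\big(3n|v_{s-1}|+3E_{s-1}+2r_{s-1}\big)\\&\le3nA\,\alpha_{s-1}G_{s-1}\le3nA\,y_s^1r_s\le r_s/6.\end{aligned}$$
The last inequality uses $y_s^1\le2/Y$ and $Y\ge36nA$, which follows from $T>0$. Consequently,
$$\begin{aligned}\|g_s-g_{s-1}\|_1&\le3\mu\big(n|v_s-v_{s-1}|+E_s+E_{s-1}\big)+2\mu(r_s+r_{s-1})\\&\le4\mu(r_s+r_{s-1})\le\tfrac14(G_s+G_{s-1}).\end{aligned}$$
This also holds for $s\le k_1$, where the left side is zero. Lemma 2(b) and (11) now give $E_k\le r_k/2$, which proves the claim.

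The claim forces the mean to drift in one direction. Since $u_k^1=u_k^2$, we have $2|u_k^1-v_k|\le E_k$, and so
$$\mathbf 1^\top g_k/\mu\ge nv_k-E_k+2(u_k^1+r_k)\ge(n+2)v_k+r_k.$$
For $n\ge3$ and $a_k\le\frac1{10}$, we have $1-(1+\frac2n)a_k\ge(1-a_k)^2$. Thus $v_k\le0$, and $|v_{k+1}|\ge(1-a_k)^2|v_k|+a_kr_k/n$ for $k\in\mathcal I$. By (9),
$$|v_K|\ge\varepsilon^2\max_{k\le K}|v_k|,\qquad|v_K|\ge\frac{\varepsilon^2}{n}\sum_{k\in\mathcal I}a_kr_k.\tag{14}$$

We now remove the supposition (13). By (12) and (14), whenever (13) holds, it holds strictly. Its left side is continuous in $t$ and vanishes at $t=K$. By the intermediate value theorem, (13) holds for every $t\in[k_1,K]$.

Take $t=k_1$, so that $\nu_k=\nu\chi_k$ for $k<K$, and let $q_k:=\mu r_k/\nu$. Then (11) gives the first part of (10), and (12) and (14) give the second.

**Step 3. Steps taken at displaced points cause bias.** Set
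$$M:=\frac{224n^2A}{\varepsilon},\qquad U:=\frac YM,\qquad\delta:=\frac{14n\sigma\sqrt R}{\varepsilon\mu\sqrt K}.$$
We have $U\ge1$ because $T>0$. Use the matrix $B_U$ and scalar costs with $f_i'(z)=\mu z$ for $i\ge2$ and
$$f_1'(z)=\mu\big(z+\varphi(z)\big),\qquad\varphi(z):=\min\{z_+,\delta\}.$$
Nodes 1 and 2 receive independent $N(0,\sigma^2)$ noise at the times in $\mathcal I$. There is no other noise.

Let $\varphi_k:=\varphi(z_k^1)\in[0,\delta]$. On each sample path, the run is the sum of two runs of the linear recursion in which $g_k$ equals $\mu z_k$ plus an input. The first has input $\xi_k$, and its iterates $\hat z_k$ are centered Gaussian vectors. The second has input $\mu\varphi_k$ at node 1. Let $v_k$ and $E_k$ now denote the values of $\bar x_k$ and $\|z_k-\mathbf 1\bar x_k\|_1$ in the second run. Then
$$v_{k+1}=(1-a_k)v_k-\frac{a_k}{n}(\varphi_k+\eta_k),\qquad|\eta_k|\le E_k.\tag{15}$$

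We claim that $|v_k|\le\delta$ and $E_k\le8n\delta q_k/M$. If this holds for all $s<k$, the gradients of the second run satisfy
$$\|g_s\|_1\le\mu\big((n+1)\delta\chi_s+E_s\big)\le2n\mu\delta\,(\chi_s+16q_s).$$
Lemma 2(b) and (10) give the bound on $E_k$. By (10), we also have
$$\sum_{s<k}a_sE_s\le8n^2A\delta/M=\varepsilon\delta/28.\tag{16}$$
Then (15) gives $|v_k|\le(\delta+\varepsilon\delta/28)/n\le\delta$, which proves the claim.

Call $k\in\mathcal I$ *displaced* if the standard deviation of $\hat z_k^1$ is at least $2\delta$. For such $k$, we have $\Pr(\hat z_k^1\ge2\delta)\ge1/7$. Since $z_k^1\ge\hat z_k^1-\delta-E_k$, we always have
$$\varphi_k\ge\delta\cdot\mathbb 1\{\hat z_k^1\ge2\delta\}-E_k.$$
Unrolling (15), and using $c_k\le a_k$ and (16), we obtain
$$-n\,\mathbb Ev_K\ge\frac\delta7\sum_{k\text{ displaced}}c_k-\frac{\varepsilon\delta}{14}.$$
The first run is centered, so Lemma 1 gives $n|\mathbb Ev_K|=n|\mathbb E\bar x_K|\le n\sqrt{n\mathbf e_K}\le\varepsilon\delta/14$. Therefore
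$$\sum_{k\text{ displaced}}c_k\le\varepsilon.\tag{17}$$

**Step 4. Counting the useful steps.** Let $Z_k:=(-1)^k(\hat z_k^1-\hat z_k^2)$ and $\tilde\xi_k:=(-1)^k(\xi_k^1-\xi_k^2)$. By Lemma 2(a),
$$Z_k=\big(\mathcal K(\mu Z+\tilde\xi)\big)_k/y_k^1.$$
Hence $Z_k$ is a combination of the independent variables $\tilde\xi_s$ with non-negative coefficients. For $s\in\mathcal I$ with $s<k$, the coefficient is at least $\lambda^{k-1-s}\alpha_sU/2$. By symmetry, $\hat z_k^1$ and $\hat z_k^2$ have the same standard deviation. Thus
$$\operatorname{sd}(\hat z_k^1)\ge\tfrac12\operatorname{sd}(Z_k)\ge\tfrac13\sigma U\alpha_s\lambda^{k-s}.$$

Call $s\in\mathcal I$ *large* if $a_s\ge\varepsilon/K$. If $s$ is large and $k\in\mathcal I$ satisfies $0<k-s\le T$, then
$$\operatorname{sd}(\hat z_k^1)\ge\frac{\sigma\varepsilon Y\lambda^T}{3\mu KM}=\frac{6\cdot10^4}{2016}\cdot\frac{n\sigma\sqrt R}{\varepsilon\mu\sqrt K}\ge2\delta,$$
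so $k$ is displaced.

Let $J$ be the set of large times that are not displaced. Its elements are more than $T$ apart, so $|J|\le1+K/T$. The times in $\mathcal I$ that are not large have total weight $\sum c_k\le\varepsilon$. By (9) and (17), $\sum_{k\in J}c_k\ge1-4\varepsilon$. Cauchy–Schwarz and (8) yield
$$(1-4\varepsilon)^2\le|J|\,\frac RK\le\frac{\varepsilon^2}{100}+\frac RT,$$
which proves (4).

Finally, suppose that the schedule is non-increasing and $T\ge1$. Every large time other than $k_1$ then follows a large time, and is displaced. Hence $|J|\le1$, which contradicts $(1-4\varepsilon)^2\le|J|R/K$. ∎

### C. Proofs of Theorem 1 and Corollary 1

Fix $\varepsilon\in(0,\frac1{10}]$. Constants below may depend on $\varepsilon$ and on the fixed parameters. Let $L:=\log(Y^2/K)/\log(1/\lambda^2)$. In the regime of Theorem 1, $L\to\infty$ and $L=\mathcal O(\log Y)$.

For the lower bound, take $R=(1-9\varepsilon)L$. Eventually (3) holds and $T=L-\mathcal O(\log L)$, so (4) fails. Hence $R^*\ge(1-9\varepsilon)L$.

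For the upper bound, the estimate $t^2\lambda^t=\mathcal O(\lambda^{t/(1+\varepsilon)})$ gives
$$T_j\le(1+\varepsilon)\frac{(\log(Y^2/j))_+}{\log(1/\lambda^2)}+\mathcal O(1).\tag{18}$$
Take $N=\lfloor K/((1+2\varepsilon)L)\rfloor$, which tends to infinity. Since $\sum_{j\le N}\log(Y^2/j)\le N\log(Y^2/N)+N$, we eventually have
$$\sum_{j\le N}T_j\le N\big((1+\varepsilon)L+\mathcal O(\log L)\big)\le K.$$
Theorem 2 gives $R^*\le((1+2\varepsilon)^3+o(1))L$. Letting $\varepsilon\to0$ proves Theorem 1.

For the corollary, apply Theorem 3 with $R=2C$ and $K=\lfloor cY^2\rfloor$. If $c>0$ is small enough and $Y$ is large, then (3) holds and (4) fails. Hence $R^*\ge2C$.

Conversely, $T_j=1$ once $j$ exceeds a constant multiple of $Y^2$. With (18), this gives $\sum_{j\le N}T_j\le N+\mathcal O(Y^2)$ for all $N$. Choose $\varepsilon$ with $(1+2\varepsilon)^2<C$, and apply Theorem 2 with $N=K-\mathcal O(Y^2)$. Then $R^*\le C$ for all $K$ beyond a constant multiple of $Y^2$. ∎

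## V. An Explicit Digraph

This section proves Theorem 4. Throughout, $m$ is sufficiently large.

### A. The network

The nodes form four groups of size $m$: a core, a path $v_1,\dots,v_m$, and two sets $S_+$ and $S_-$. Every node sends to itself and to every core node. In addition:

- each core node sends to $v_1$;
- $v_j$ sends to $v_{j+1}$ for $j<m$, and $v_m$ sends to all of $S_+\cup S_-$;
- each node of $S_+$ sends to all of $S_-$, and each node of $S_-$ sends to all of $S_+$.

Each node splits its mass equally among its out-neighbors, which is the choice of weights suggested in [1].

*Contraction factor.* The number $\sigma_B^2$ is the supremum of $\operatorname{Var}_\pi(B^\top\phi)/\operatorname{Var}_\pi(\phi)$ over non-constant $\phi\in\mathbb R^n$. Shift $\phi$ so that it sums to zero on the core. Each column of $B$ is constant on the core and has mass at most $3/4$ outside it. By Cauchy–Schwarz, $(B^\top\phi)^2\le\frac34B^\top(\phi^2)$ entrywise. Hence
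$$\operatorname{Var}_\pi\phi-\operatorname{Var}_\pi(B^\top\phi)=\mathbb E_\pi\phi^2-\mathbb E_\pi(B^\top\phi)^2\ge\tfrac14\mathbb E_\pi\phi^2\ge\tfrac14\operatorname{Var}_\pi\phi,$$
and $\sigma_B^2\le3/4$.

*Push-sum weights.* The total Perron mass of the core lies in $[\frac14,1]$ and is spread equally. By symmetry, $\pi$ and $y_k$ have common values $\pi_S$ and $y_k^S$ on $S_+\cup S_-$. Consider the list consisting of the mass of the core, then $\pi_{v_1},\dots,\pi_{v_m}$, then $\pi_S$. By $B\pi=\pi$, its successive ratios are
$$\frac{m+2}{(m+1)^2},\quad\frac1{m+1},\ \dots,\ \frac1{m+1},\quad\frac{3m+1}{3m(m+2)},\quad\frac{2m+1}{m(3m+1)}.$$
All $m+1$ ratios lie in $[\frac1{2m},\frac1m]$. So $\max_i\pi_i\le1/m$, and $\pi_S=\min_i\pi_i$ lies between $\frac14(2m)^{-m-1}$ and $m^{-m-1}$.

From $\mathbf 1\ge m\pi$ we get $y_k\ge m\pi$. Also, $|y_k^S-n\pi_S|\le\sqrt{\pi_S}\,\sigma_B^k\|\mathbf 1\|_\pi\le\sqrt n\,\sigma_B^k$. Therefore
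$$n\pi/y_k\le4\cdot\mathbf 1,\qquad y_-\le8(2m)^m,\qquad y_k^S\le5m^{-m}\ \text{ for }k\ge k_2:=\lceil8m\log m\rceil.\tag{19}$$

### B. The error

Let $f_i(z)=\frac\mu2(z-n\pi_i\sigma/\mu)^2$, so that $z^*=\sigma/\mu$. Suppose, for a contradiction, that $\mathbf e_K\le R\sigma^2/(n\mu^2K)$ with $R:=m\log m/200$.

*Many steps must be large.* We have $g_k=\mu(z_k-b_k)$ with inputs $b_k:=(\sigma n\pi-\xi_k)/\mu$. By linearity, there are deterministic vectors $C_k$ such that $\bar z_K=\sum_{k<K}C_k^\top b_k$ for all inputs. Put $c_k:=C_k^\top n\pi$. Then
$$\Big(\sum_kc_k-1\Big)^2+\sum_k\|C_k\|_2^2=\frac{\mu^2}{\sigma^2}\,\mathbb E(\bar z_K-z^*)^2\le\frac R{nK}.$$
Since $\|n\pi\|_2^2\le4n$, it follows that
$$\sum_kc_k\ge\tfrac34,\qquad\sum_kc_k^2\le\frac{4R}K,\qquad\sum_k\|C_k\|_1\le\sqrt R.\tag{20}$$

To relate $c_k$ to $a_k$, consider the test inputs $b_j=0$ for $j<k$, $b_k=n\pi$, and $b_j=a_kn\pi/y_j$ for $j>k$. Substitution into (1) shows that $g_k=w_k=-\mu n\pi$. It also shows that $g_j=w_j=0$ and $x_j=a_kn\pi$ for $j>k$. Thus
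$$\frac{a_k}n\mathbf 1^\top(n\pi/y_K)=c_k+a_k\sum_{k<j<K}C_j^\top(n\pi/y_j).$$
By (19) and (20), $|c_k|\le4a_k(1+\sqrt R)\le8\sqrt R\,a_k$.

Call $k$ *large* if $a_k\ge a_*:=1/(32\sqrt RK)$. The other times contribute at most $\frac14$ to $\sum_k|c_k|$. By (20) and Cauchy–Schwarz, there are at least $K/(16R)$ large times. Since $K\ge n^4$, we have $k_2\le K/(32R)$. The number $N$ of large times in $[k_2,K)$ therefore satisfies
$$N\ge\frac K{32R}>\frac{6K}{m\log m}.\tag{21}$$

*Few steps can be large.* Let $\phi$ equal $\pm1$ on $S_\pm$ and $0$ elsewhere. Then $\phi^\top\mathbf 1=\phi^\top\pi=0$, and $\phi^\top B=-\lambda'\phi^\top$ with $\lambda':=\frac{m-1}{2m+1}\ge\frac14$. Put $Z_k:=(-1)^k\phi^\top z_k$ and $\tilde\xi_k:=(-1)^k\phi^\top\xi_k$. As in Lemma 2(a),
$$y_k^SZ_k=\big(\mathcal K(\mu Z+\tilde\xi)\big)_k,$$
with $\lambda'$ in place of $\lambda$ in (2). All coefficients in this recursion are non-negative. Let $s$ be the first large time in $[k_2,K)$. The coefficient $\Gamma$ of $\tilde\xi_s$ in $Z_K$ satisfies
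$$\mu\Gamma\ge\frac{a_s}{y_K^S}\prod_{s<k<K}\Big(\lambda'+\frac{a_k}{y_k^S}\Big)\ge\Big(\frac{a_*m^m}5\Big)^N4^{-K}\ge m^{mN/3}\,4^{-K}.$$
The last inequality uses $K\le m^{m/2}$.

Since $\|\phi\|_2^2=2m$ and $\tilde\xi_s$ has variance $2m\sigma^2$, we have $n\mathbf e_K\ge\mathbb EZ_K^2/(2m)\ge\sigma^2\Gamma^2$. Hence $\mu\Gamma\le\sqrt{R/K}\le1$, and
$$N\le\frac{3K\log4}{m\log m}<\frac{5K}{m\log m}.$$
This contradicts (21) and proves the lower bound.

For the matching schedule, apply Theorem 2 with $\varepsilon=\kappa=1$, $\lambda=\sqrt3/2$, $\Delta=3\sigma/\mu$, and $Y=8(2m)^m$. All the gaps $T_j$ are $\mathcal O(m\log m)$. So $\Omega(K/(m\log m))$ pulses fit before time $K$, and this number exceeds $n$. It follows that $\mathbf e_K=\mathcal O(\sigma^2\log m/(\mu^2K))$. ∎

## VI. Conclusions

Step-size design alone reduces the cost of directivity in the error of S-ADDOPT from a polynomial factor to $(1+o(1))\log(y_-^2/K)/\log(1/\sigma_B^2)$, and no schedule does better in the worst case. The asymptotic network independence of [1] takes order $y_-^2$ iterations to set in, however the step-sizes are chosen.

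The lower bounds concern deterministic non-negative step-sizes shared by all nodes. They do not cover adaptive or node-dependent steps, or methods that accumulate gradients between steps. Our hard networks have a negative eigenvalue, and Theorem 1 assumes $\kappa\ge18$. We have not determined the exact constant for lazy weights or for smaller condition numbers.

## Appendix: Extension of Theorem 3 to Push-DIGing

The version of Push-DIGing in [2] replaces the $x$- and $w$-updates in (1) by
$$x_{k+1}=B(x_k-\alpha_kw_k),\qquad w_{k+1}=B(w_k+g_{k+1}-g_k).$$
The recursion for $\bar x_k$ is unchanged, so Step 1 applies as written. With $\omega_k:=w_k-y_k\bar g_k$, the other recursions of Lemma 1 become
$$d_{k+1}=B(d_k-\alpha_k\omega_k),\qquad\omega_{k+1}=B\Big(\omega_k+\big(I_n-\tfrac1ny_k\mathbf 1^\top\big)(g_{k+1}-g_k)\Big).$$
In Steps 2–4 we have $g_0=0$. Each input then passes through two extra factors of $B$, so both parts of Lemma 2 hold with $\lambda^2\mathcal K$ in place of $\mathcal K$. Those steps use the operator only through the ratio $\mathcal K/y_k^1$. Theorem 3 therefore holds for Push-DIGing with $\lambda^2Y$ in place of $Y$ in (4). The lower bounds in Theorem 1 and Corollary 1 follow unchanged.
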